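# Ergodic Stochastic Optimization for Stationary Ergodic Channels with Delayed, Partial, and Action-Dependent Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ergodic stochastic optimization (ESO) meets long-run constraints and nearly maximizes a long-run utility without knowing the fading distribution. Its guarantee assumes that states are independent and are seen before acting. We remove both assumptions. The state may be any stationary ergodic process, and feedback may be noisy, late, and dependent on the controller's actions. We assume countably many actions, bounded payoffs, strict feasibility, and a known action sequence that clears any internal memory of the system. If realized payoffs are reported with a known delay, one algorithm, which knows neither the state's law nor the payoff functions, is almost surely feasible. With vanishing step sizes, its average utility converges almost surely to the optimum over all causal policies that know both. With a constant step size, its backlogs are bounded in probability. If payoffs are not reported, but the alphabets are finite and the memoryless feedback and payoff model is known, the algorithm attains the best guarantee possible over the laws that feedback cannot distinguish. Two examples show that strict feasibility cannot be dropped and that optimizing over stationary policies can overstate what is achievable. The results are asymptotic, and no computational efficiency is claimed.**

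***Index Terms*—Channel state information, ergodic theory, partial monitoring, queue stability, resource allocation, universal algorithms.**

## I. Introduction

This paper asks when a wireless system can be operated optimally without knowing the law of its channels. In each slot a controller takes an action, earns a utility $f_0(t)$, and produces a vector of constraint slacks $s(t)$. The slacks must be nonnegative on average, and the average utility should be as large as possible. We compare a controller that knows nothing about the law with one that knows all of it, including every temporal correlation that could be exploited.

### A. Motivation and Context

Ribeiro [1] showed that stochastic subgradient descent on the dual function is almost surely feasible and near optimal, even for nonconvex allocations. The drift-plus-penalty method [2] is closely related. In [1] the states are independent and identically distributed (i.i.d.), and the current state is observed. Neely extended guarantees of this kind to general sample paths with observed states [3], and to i.i.d. states that are partly revealed by a first-stage decision [4].

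The problem changes when the channel has memory *and* is seen imperfectly. Past feedback then predicts the channel, and each action determines what can be predicted later. The optimal policy may need the whole history, and the Lagrangian no longer separates across slots. Earlier work covers parts of this problem.

- For Markov channels with known statistics, [5] treats delayed state information, while [6] and [7] treat acknowledgment feedback. The tracking method of [8] imitates a given policy under observation delay.
- For unknown, independent, finite Markov chains without constraints, [9] competes with the optimal history-dependent policy.
- For general stationary ergodic processes, Algoet [10] attains the informed optimum when observations do not depend on the actions. Uziel and El-Yaniv [11] add convex constraints in that setting.
- For queueing with bandit feedback, [12] competes with slowly varying reference schedules. A policy that reacts to feedback in every slot need not vary slowly.

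To our knowledge, no earlier result attains the informed constrained optimum for general stationary ergodic states with action-dependent feedback. We prove such a result without Markov or mixing assumptions.

The components of our algorithm have precedents. We keep the prices of [1] and replace Lagrangian maximization by the bandit algorithm Exp3 [13], in the spirit of [12]. Playing reactive strategies in long batches is an idea from [14]–[16]. Frames that lengthen with the backlog appear in [17], and our backlog bound uses a supremum of the type introduced by Loynes [18]. The benchmark for unreported payoffs adapts Rustichini's worst-case principle [19], [20] to processes with memory.

The main obstacle is that the ergodic theorem gives no rate and is not uniform over policies, whereas the algorithm must try infinitely many policies at times that depend on the channel. We overcome it by charging all errors to a single stationary process with small mean.

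### B. Organization and Results

Section II presents the model, the algorithm, and the main result, Theorem 1. Section III analyzes the dual variables and proves feasibility and the backlog bound. Section IV proves optimality and an almost sure converse. It also proves that the average utility has a limit, using a one-sided ergodic theorem that holds for all the policies in the algorithm's list at once (Theorem 3). Section V determines what can be guaranteed when payoffs are not reported (Theorem 4). The two counterexamples are in the Appendix.

*Notation:* Vector inequalities and limits are componentwise, and a scalar added to a vector is added to every component. The norm $\|\cdot\|$ is Euclidean. We write $a(1{:}t)$ for $a(1),\dots,a(t)$ and $\bar f(T)=T^{-1}\sum_{t\le T}f(t)$. For an interval $I$ of slots, $\sum_I g=\sum_{t\in I}g(t)$. The moving average $A_\ell g(t)=\ell^{-1}\sum_{i=0}^{\ell-1}g(t+i)$ satisfies

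$$\Big\|\sum\nolimits_I A_\ell g-\sum\nolimits_I g\Big\|\le \ell\,\sup_t\|g(t)\|. \tag{1}$$

Positive constants $c,c'$ may change between occurrences and never depend on time.

## II. Universal Ergodic Stochastic Optimization Algorithm

Let $h=(h(t))_{t\in\mathbb Z}$ be a stationary ergodic process, and let $\theta$ be the shift, $(\theta h)(t)=h(t+1)$. The process may include fading, arrivals, and measurement noise. Actions lie in a countable set $\mathcal A$, and feedback lies in a standard Borel space $\mathcal Y$. Slot $t\ge1$ produces

$$(y(t),f(t))=\Phi_t(a(1{:}t);h),\qquad f(t)=(f_0(t),s(t))\in[-1,1]^{1+d}, \tag{2}$$

where the maps $\Phi_t$ are measurable. A *policy* chooses $a(t)$ measurably from $y(1{:}t-1)$ and from private coins independent of $h$.

**(H1) Reset.** There is a known word $\rho\in\mathcal A^r$, $r\ge0$, such that $\Phi_{u+t}(ba;h)=\Phi_t(a;\theta^uh)$ for every word $b$ of length $u$ that ends in $\rho$ and every word $a$ of length $t$.

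**(H2) Reported payoffs.** For a known $D\ge0$, the feedback $y(t+D)$ contains $f(t)$.

If the outputs are a fixed function of $a(t)$ and $\theta^th$, then (H1) holds with the empty word. A reset never affects the channel.

Let $\mathcal R$ be the set of vectors $x=(x_0,\dots,x_d)$ for which there are horizons $n_k\to\infty$ and policies $\pi_k$ with $\liminf_k\mathbb E^{\pi_k}\bar f(n_k)\ge x$. These policies may depend on the law of $h$ and on the maps $\Phi_t$. The informed optimum is

$$P=\sup\{x_0:\ x\in\mathcal R,\ x_1,\dots,x_d\ge0\}. \tag{3}$$

**(H3) Strict feasibility.** Some $x^\circ\in\mathcal R$ has $x^\circ_1,\dots,x^\circ_d\ge\gamma>0$.

The algorithm is not given $\gamma$, the law of $h$, or the maps $\Phi_t$.

*Plans.* A *plan* of length $n\ge1$ is an $n$-slot policy that ends with $\rho$, together with a *report* $C\in[-2n,2n]^{1+d}$ computed from its own feedback and coins. If $F$ is its total payoff, we require

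$$\mathbb E[C\mid h]\le\mathbb E[F\mid h]\quad\text{for every }h. \tag{4}$$

The algorithm uses a list of plans $\sigma_1,\sigma_2,\dots$ with lengths $n_1,n_2,\dots$.

To define the *standard list*, fix a countable algebra that generates the Borel sets of each $\mathcal Y^t$. Include every deterministic policy of length $n>r+D$ that ends with $\rho$ and whose decision rules take finitely many values, each on a set of the algebra. Its report is the sum of its first $n-D$ payoffs, minus $D$. The list is countable, and $F-2D\le C\le F$ on every path.

*Batches.* A *filler* repeats a fixed action and then plays $\rho$. It reports $-1$ per slot in every component. For $b\ge2(n+r)$, a *batch* of $b$ slots of a plan of length $n$ consists of:

1. a filler of $r+U$ slots, with $U$ uniform on $\{0,\dots,n-1\}$;
2. $\lfloor(b-2r)/n\rfloor-1$ runs of the plan, each with fresh coins;
3. a filler for the remaining slots.

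The report of the batch is the sum of these reports.

Put $\beta=\sqrt{d+1}$ and

$$N_m=r+\max_{j\le m}n_j,\qquad b_m=2^{m^2}N_m,\qquad \Lambda_m=m^2b_m .$$

Choose nonincreasing step sizes $\epsilon(t)\in(0,1]$ with $t\epsilon(t)\to\infty$. The algorithm works in frames, starting from $t_1=1$ and $Q_1=0\in\mathbb R^d$. At the start $t_k$ of frame $k$, set

$$V_k=1/\epsilon(t_k),\qquad \Psi_k=\|(V_k,Q_k)\|,\qquad w_k=(V_k,Q_k)/\Psi_k .$$

Thus $w_k$ is proportional to $(1,\lambda_k)$, where $\lambda_k=\epsilon(t_k)Q_k$ is the price vector. The *level* $m_k$ is the largest $m$ with $\Lambda_m^2\le\Psi_k$, or $1$ if there is none. The frame $I_k$ has $L_k=\Lambda_{m_k}$ slots.

**(S1) Primal iteration.** Divide the frame into $m_k^2$ batches of $b_{m_k}$ slots. A fresh copy of Exp3 chooses one of $\sigma_1,\dots,\sigma_{m_k}$ for each batch. Its reward is the inner product of $w_k$ with the batch report, rescaled from $[-2\beta b_{m_k},2\beta b_{m_k}]$ to $[0,1]$.

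**(S2) Frame report.** Let $R_k=(R_{k,0},S_k)$ be the sum of the batch reports.

**(S3) Dual iteration.** Set $Q_{k+1}=\max\{Q_k-S_k,\ L_k\}$ componentwise, and $t_{k+1}=t_k+L_k$.

We use one fact about Exp3 [13, Cor. 3.2]. Given $m$ arms, a known number $T$ of rounds, and any fixed table of rewards in $[0,1]$, its expected total reward is at least that of the best arm minus

$$2.63\sqrt{Tm\ln m}. \tag{5}$$

The physical backlog is defined by $q(1)=0$ and $q(t+1)=[q(t)-s(t)]^+$.

**Theorem 1:** Let $h$ be stationary and ergodic, assume (H1)–(H3), and run (S1)–(S3) with the standard list.

i) **Almost sure feasibility.** We have $\liminf_T\bar s(T)\ge0$ a.s.

ii) **Almost sure optimality.** If $\epsilon(t)\to0$, then

$$\lim_{T\to\infty}\bar f_0(T)=P\quad\text{a.s.} \tag{6}$$

For every $\delta>0$ there is also an $\epsilon_0>0$, depending on the system and the law, such that every constant step size $\epsilon\le\epsilon_0$ gives $\liminf_T\bar f_0(T)\ge P-\delta$ a.s.

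iii) **Bounded backlog.** For every constant step size, $\lim_{z\to\infty}\sup_t\Pr[\|q(t)\|>z]=0$.

iv) **Almost sure converse.** Under every policy, informed or not, the event that $\liminf_T\bar s(T)\ge0$ and $\liminf_T\bar f_0(T)>P$ has probability zero.

*Remark 1:* It is tempting to define the optimum through stationary policies that use the infinite past of the feedback. Proposition 2 gives a channel on which that value is $1$ while $P=2/3$. Proposition 3 shows that without (H3) no algorithm is both feasible and optimal for all ergodic laws.

### A. Examples

*Observed states.* Consider the problem of [1] with bounded functions and measurable maximizers. Let an action be a rational price vector $\lambda\ge0$, meaning that the primal step [1, (6)–(7)] is applied to the current state at that price. Then $\sup_{x\in\mathcal R}(1,\lambda)\cdot x$ is the dual function of [1]. Theorem 1 therefore covers that problem for ergodic states and with no residual gap. This case is close to [3].

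*Broadcast with acknowledgments only.* An access point selects users, tones, quantized powers, and coding modes without seeing the channels. It learns $D$ slots later which transmissions succeeded. The word $\rho$ consists of $D$ idle slots. The channels may be arbitrarily correlated across users, tones, and time, provided they are jointly stationary and ergodic. The value $P$ includes every gain available from probing and prediction.

*Buffers and batteries.* Finite buffers and batteries are covered if an action can empty them. The slacks may then constrain average occupancy and drop rate, as well as power.

## III. Dual Variables and Almost Sure Feasibility

For a run of $\sigma_j$ that starts in slot $t$ from the reset condition, let $X_j(t)=\mathbb E[C\mid h]/n_j$. By (H1), $X_j$ is a fixed function of $\theta^th$, so it is stationary and ergodic. Let $\mathcal C$ be the set of vectors dominated by a point of the closed convex hull of $\{\mathbb EX_j\}$. That hull lies in $[-2,1]^{1+d}$, and $\mathcal C$ is closed and convex.

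**Lemma 1:** For the standard list, $\mathcal C=\mathcal R$.

*Proof:* Running finitely many plans in fixed time proportions gives, by stationarity and (4), a limiting expected average at least equal to the corresponding convex combination of the $\mathbb EX_j$. A diagonal argument shows that $\mathcal R$ is closed. Hence $\mathcal C\subseteq\mathcal R$.

Conversely, take a deterministic $n$-slot policy with $n>r+D$, and let $\eta>0$. For each $t$, choose a rule from the countable algebra that agrees with the policy's rule except with probability $\eta/n$, under the law of $y(1{:}t-1)$ that the policy induces. The two trajectories then coincide with probability at least $1-\eta$. Replacing the last $r$ actions by $\rho$ gives a plan in the list with

$$\mathbb EX_j\ge\mathbb E\bar f(n)-2\eta-2(r+D)/n .$$

Since $\mathcal C$ is closed, it contains $\mathbb E\bar f(n)-2(r+D)/n$. Conditioning on the coins and using convexity extends this to randomized policies. Now let $n\to\infty$. ∎

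Until Corollary 1, and except in Section III-B, the list is arbitrary. We assume only (H1) and that $\mathcal C$ contains a point $x^\circ$ as in (H3). We may take $x_0^\circ\ge-2$. Let $P_{\mathcal C}\le1$ be the value of (3) with $\mathcal C$ in place of $\mathcal R$, and put $x^*=(P_{\mathcal C},0,\dots,0)\in\mathcal C$.

Consider a batch of $\sigma_j$ on an interval $I$. Its possible starting slots are consecutive, and each is the start of a run with probability $1/n_j$. At most $2(n_j+r)$ slots of $I$ are not possible starting slots, and the same number are filler. Consequently

$$\Big\|\mathbb E[\text{batch report}\mid h]-\sum\nolimits_IX_j\Big\|_\infty\le6(n_j+r). \tag{7}$$

The same bound holds with payoffs in place of reports, for any finite policy that ends with $\rho$.

Let $\mathcal F_k$ be generated by the *entire* sequence $h$ and the coins used before frame $k$. An *error process* is a bounded nonnegative function $e(t)$ of $\theta^th$. The next result shows that (S1) acts as a Lagrangian maximizer, up to an error process that does not depend on the prices or on the position of the frame.

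**Proposition 1:** For $x\in\mathcal C$ and $\delta>0$, there are $m_0$ and an error process with $\mathbb Ee\le\delta$ such that every frame of level at least $m_0$ satisfies

$$\mathbb E[w_k\cdot R_k\mid\mathcal F_k]\ge L_k\,w_k\cdot x-\sum\nolimits_{I_k}e .$$

*Proof:* Draw independent coins in advance for every pair of a batch and an arm. Every batch starts from the reset condition. Given $\mathcal F_k$ and these coins, the rewards therefore form a fixed table. Apply (5), average over the coins, and use (7). For $j\le m=m_k$ this gives

$$\mathbb E[w_k\cdot R_k\mid\mathcal F_k]\ge w_k\cdot\sum\nolimits_{I_k}X_j-\kappa_mL_k, \tag{8}$$

where $\kappa_m=11\beta\sqrt{(\ln m)/m}+6\beta2^{-m^2}\to0$.

Choose a convex combination $X$ of $X_1,\dots,X_J$ whose mean $x'$ satisfies $x'\ge x-\delta/(4\beta)$. For $m\ge J$, (8) also holds for $X$. By the ergodic theorem there is an $\ell$ such that $e_0(t)=\|A_\ell X(t)-x'\|$ has mean at most $\delta/4$. Since $w_k$ is a nonnegative unit vector, (1) gives

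$$w_k\cdot\sum\nolimits_{I_k}X\ge L_k(w_k\cdot x-\delta/4)-\sum\nolimits_{I_k}e_0-2\beta\ell .$$

Take $e=e_0+3\delta/4$, and choose $m_0\ge J$ so that $\kappa_m+2\beta\ell/\Lambda_m\le\delta/2$ for all $m\ge m_0$. ∎

A quadratic Lyapunov function would multiply these errors by the prices, which can be very large during long fades. We use a function with linear growth instead. Let $K=5/\gamma$ and

$$G(Q,V)=\min_{U\ge V}\Big\{\frac{\|Q\|^2}{2U}+\frac{K^2(U-V)}2\Big\}.$$

The minimizer is $U=\max\{V,\|Q\|/K\}$. Thus $G=\|Q\|^2/(2V)$ when $\|Q\|\le KV$, and $G=K\|Q\|-K^2V/2$ otherwise. The function $G$ is nonnegative, $K$-Lipschitz in $Q$, and nonincreasing in $V$. It satisfies

$$K\|Q\|-K^2V/2\le G(Q,V)\le K\|Q\|. \tag{9}$$

Put $\Delta_k=G(Q_{k+1},V_k)-G(Q_k,V_k)$. Each component of $Q_k$ changes by at most $2L_k$, so $|\Delta_k|\le2\beta KL_k$.

**Theorem 2:** For every $\delta>0$, there are $m_0$ and an error process with $\mathbb Ee\le\delta$ such that every frame of level at least $m_0$ satisfies

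$$\mathbb E[\Delta_k-R_{k,0}\mid\mathcal F_k]\le-P_{\mathcal C}L_k+\sum\nolimits_{I_k}e. \tag{10}$$

If also $\|Q_k\|>KV_k$, then

$$\mathbb E[\Delta_k\mid\mathcal F_k]\le\sum\nolimits_{I_k}(e-1). \tag{11}$$

*Proof:* We omit the index $k$. By (S3), the updated vector has squared norm at most $\|Q\|^2-2Q\cdot S+5dL^2$. Using the old minimizer $U$ in the new value of $G$ gives

$$\Delta\le\frac{-Q\cdot S+3dL^2}{U}=-\frac\Psi U\,w\cdot R+\frac VU R_0+\frac{3dL^2}U .$$

At levels $m\ge2$ we have $L^2\le\Psi\le(1+K)U$. The last term is then at most $3d(1+K)$, which is at most $\delta L/2$ at large levels.

Apply Proposition 1 to $x^*$ and $x^\circ$ with tolerance $\delta/(4+4K)$, obtaining $e^*$ and $e^\circ$. Put $e=(1+K)(e^*+e^\circ)+\delta/2$. For $x\in\{x^*,x^\circ\}$,

$$\mathbb E\Big[\Delta-\frac VUR_0\Bigm|\mathcal F\Big]\le-\frac LU\,(V,Q)\cdot x+\sum\nolimits_Ie. \tag{12}$$

If $\|Q\|\le KV$, then $U=V$, and $x=x^*$ gives (10).

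Otherwise $\|Q\|=KU$, and $x=x^\circ$ bounds the right side of (12) by $-5L+2LV/U+\sum_Ie$. Since $|R_0|\le2L$ and $V\le U$, this gives (11). It also gives $\mathbb E[\Delta-R_0\mid\mathcal F]\le-3L+\sum_Ie$, which implies (10). ∎

### A. Feasibility

Because $\Psi_k\le ct_k$, we have $L_k\le c\sqrt{t_k}$. Incomplete frames therefore do not affect time averages.

Suppose that $\xi_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\xi_k\mid\mathcal F_k]=0$, and $|\xi_k|\le cL_k$. The time $t_{k+1}$ is $\mathcal F_k$-measurable, and

$$\sum_kL_k^2/t_{k+1}^2\le c\sum_tt^{-3/2}<\infty.$$

Hence $\sum_k\xi_k/t_{k+1}$ is a martingale bounded in $L^2$. Kronecker's lemma gives

$$\max_{i\le k}\Big|\sum_{l<i}\xi_l\Big|=o(t_k)\quad\text{a.s.} \tag{13}$$

By (4), the payoff of a frame minus its report has nonnegative conditional mean. Thus (13) implies

$$\sum_{t<t_k}f(t)\ge\sum_{l<k}R_l-o(t_k)\quad\text{a.s.} \tag{14}$$

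*Proof (Result (i) of Theorem 1):* Apply Theorem 2 with $\delta=1/4$, and put $\xi_l=\Delta_l-\mathbb E[\Delta_l\mid\mathcal F_l]$. Call frame $k$ *large* if $\|Q_k\|>\max\{KV_k,\Lambda_{m_0}^2\}$. Large frames satisfy (11), and the first frame is not large.

If frame $k$ is large, let $i$ be the first frame in the uninterrupted sequence of large frames ending at $k$. By (9), (11), and monotonicity of $G$ in $V$,

$$K\|Q_k\|\le\frac{K^2V_k}2+K\|Q_i\|+\sum_{t=t_i}^{t_k-1}(e(t)-1)+\sum_{l=i}^{k-1}\xi_l. \tag{15}$$

Each term on the right is at most $o(t_k)$ a.s. For the first, this follows from $t\epsilon(t)\to\infty$. For the second, it holds because frame $i-1$ is not large and $L_{i-1}\le c\sqrt{t_k}$. The last two are bounded by the ergodic theorem and (13).

Frames that are not large satisfy $\|Q_k\|=o(t_k)$ by definition. Hence $Q_k=o(t_k)$ a.s. Step (S3) gives $\sum_{l<k}S_l\ge-Q_k$, and (14) completes the proof. ∎

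### B. Backlog

*Proof (Result (iii) of Theorem 1):* In the standard list, reports never exceed payoffs. The recursion for $q$ therefore gives $q(t_{k+1})\le\max\{q(t_k)-S_k,L_k\}$. By induction $q(t_k)\le Q_k$. Since $V$ is constant, $\|q(t)\|\le c(1+\|Q_k\|)$ for $t\in I_k$.

Fix $t$, and let $k$ be the frame that contains it. It suffices to consider a large frame and to bound (15). There we have $\|Q_i\|\le M_0$ for a deterministic constant $M_0$. Define

$$Z(t)=\sup_{n\ge0}\sum_{u=t-n}^{t-1}\big(e(u)-\tfrac12\big).$$

This process is stationary, and it is finite a.s. because $\mathbb Ee\le1/4$.

Put $n=t-t_i$. Every frame that starts in $[t_i,t]$ has length at most $c\sqrt{1+n}$. The third term of (15) is therefore at most

$$Z(t)-n/2+c\sqrt{1+n}\le Z(t)-n/4+c'.$$

For each deterministic $n$, define $W_n$ as follows. If a frame starts at $t-n$ with $\|Q\|\le M_0$, let $W_n$ be the sum of the $\xi_l$ over the frames contained in $[t-n,t-1]$. Otherwise let $W_n=0$.

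The selection of frames is predictable, because the length of a frame is known at its start. The squared bounds on the selected increments sum to at most $c(1+n)^{3/2}$. For $z\ge1$, the Azuma–Hoeffding inequality gives

$$\Pr[W_n>z+n/4]\le\exp\big(-c\sqrt{z+n}\big).$$

Summing over $n$ and using (15), we obtain

$$\Pr\big[\|q(t)\|>c'(1+Z(t)+z)\big]\le c'\exp(-c\sqrt z) \tag{16}$$

for all $t$. The law of $Z(t)$ does not depend on $t$, which proves the claim. ∎

## IV. Optimality

Fix $\delta>0$ and take $m_0$ from Theorem 2. If eventually $V_k\ge\Lambda_{m_0}^2$, then (10) holds in all but finitely many frames. Also,

$$\sum_{l<k}\Delta_l\ge G(Q_k,V_k)-G(0,V_1)\ge0.$$

Summing (10) and applying (13), (14), and the ergodic theorem gives

$$\liminf_T\bar f_0(T)\ge P_{\mathcal C}-\delta\quad\text{a.s.}$$

With Lemma 1, this proves the statement about constant step sizes in Theorem 1(ii). It also proves the following.

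**Corollary 1:** Assume (H1), and use any list of plans whose set $\mathcal C$ contains a strictly feasible point. If $\epsilon(t)\to0$, then $\liminf_T\bar f(T)\ge(P_{\mathcal C},0,\dots,0)$ a.s.

We return to the hypotheses of Theorem 1. By convexity of $\mathcal R$ and (H3), there is a multiplier $\lambda^*\ge0$ with $(1,\lambda^*)\cdot x\le P$ on $\mathcal R$. Put

$$v=\frac{(1,\lambda^*)}{1+\|\lambda^*\|_1},\qquad P_v=\frac P{1+\|\lambda^*\|_1}.$$

Limit points of expected averages belong to $\mathcal R$. Hence

$$\limsup_n\ \sup_\pi\ \mathbb E^\pi[v\cdot\bar f(n)]\le P_v. \tag{17}$$

As in [1, Sec. IV-A], the remaining task is to pass from a bound on means to bounds on sample paths. Here we have no Markov property, and the existence of a limit has to be proved.

### A. Almost Sure Converse

*Proof (Result (iv) of Theorem 1):* If the claim fails for a policy $\pi$, then for some $\delta>0$ the event

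$$E=\{\liminf\nolimits_T v\cdot\bar f(T)\ge P_v+\delta\}$$

has probability $p>0$. By (H2), $E$ is determined by the feedback sequence. For any $\eta>0$ there are therefore an $n$ and an event $E_n$, determined by $y(1{:}n)$, with $\Pr[E\triangle E_n]\le\eta$.

Define a new policy that follows $\pi$ for $n$ slots. On $E_n$ it continues with $\pi$. Otherwise it plays $\rho$ and starts (S1)–(S3), with vanishing step sizes and fresh coins. The starting time is deterministic, so Corollary 1 applies to $\theta^{n+r}h$. Its almost sure conclusion holds in particular on $E_n^c$.

Fatou's lemma now gives, for the new policy,

$$\liminf_T\mathbb E[v\cdot\bar f(T)]\ge P_v+\delta(p-\eta)-2\eta .$$

For small $\eta$ this contradicts (17). ∎

### B. Existence of the Limit

For a run of $\sigma_j$ that starts in slot $t$, let $g_j(t)=\mathbb E[v\cdot F\mid h]/n_j$. Each $g_j$ obeys the ergodic theorem. However, the algorithm keeps admitting new plans whose averages may not have settled. The next theorem controls all of them together.

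**Theorem 3:** For every $\delta>0$, there are an integrable function $M(t)$ of $\theta^th$ with $\mathbb EM\le P_v+\delta$, and nondecreasing deterministic constants $c_j=o(b_j)$, such that

$$\sum\nolimits_Ig_j\le\sum\nolimits_IM+c_j\quad\text{for all }j\text{ and all intervals }I. \tag{18}$$

*Proof:* Call a function $g(t)\in[-1,1]$ of $\theta^th$ *$(\eta,B)$-playable* if, for every $b\ge r$, some $b$-slot policy ending with $\rho$ satisfies

$$\mathbb E[v\cdot F\mid h]\ge\sum\nolimits_Ig-\eta b-B$$

whenever it is run on an interval $I$ from the reset condition. Letting $b\to\infty$ in (17) shows that such a function has $\mathbb Eg\le P_v+\eta$.

By the payoff version of (7), $g_j$ is $(0,6N_j)$-playable. When $b<2(n_j+r)$, a filler suffices.

We first show how to combine two playable functions. Suppose that $g$ and $g'$ are $(\eta,B)$-playable, where $B\ge r+D$ is a positive integer. Let $T\ge1$ be an integer and put $\ell=T^2B$. We claim that

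$$\max\{A_\ell g,A_\ell g'\}\quad\text{is }(\eta+10/\sqrt T,\ 12\ell)\text{-playable}. \tag{19}$$

Divide $\ell$ slots into $T$ blocks of $TB$ slots. In each block let Exp3 choose between the two policies supplied by playability. As the reward, use the weighted payoff of all but the last $D$ slots, which is observed by (H2).

For this $\ell$-slot policy, started at $t$, (5) gives

$$\frac{\mathbb E[v\cdot F\mid h]}\ell\ge\max\{A_\ell g(t),A_\ell g'(t)\}-\eta-\frac{B+2D}{TB}-5.26\sqrt{\frac{2\ln2}T}.$$

The last two terms total at most $10/\sqrt T$. Playing this policy in batches and using (7) proves (19), since $6(\ell+r)\le12\ell$.

Choose an integer $J$ with $10/J^2\le\delta$. Put $z_1=g_1$ and $c_1=6N_1$. For $j\ge2$ define

$$\ell_j=(Jj)^8\max\{c_{j-1},\,6N_j+D\},\qquad c_j=12\ell_j,$$

$$z_j=\max\{A_{\ell_j}z_{j-1},\,A_{\ell_j}g_j\}.$$

Apply (19) repeatedly with $T=(Jj)^4$. Since $\sum_{j\ge2}10/(Jj)^2\le\delta$, every $z_j$ is $(\delta,c_j)$-playable. Thus $\mathbb Ez_j\le P_v+\delta$. Moreover, $c_j\le N_j\exp(O(j\ln j))=o(b_j)$.

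Now set

$$M=z_1+\sum_{j\ge2}\big(z_j-A_{\ell_j}z_{j-1}\big).$$

The terms of the series are nonnegative, and their means telescope by stationarity. Hence $\mathbb EM=\lim_j\mathbb Ez_j\le P_v+\delta$.

For $j\ge2$, repeated use of (1) gives

$$\sum\nolimits_Ig_j\le\sum\nolimits_Iz_j+\ell_j\le\sum\nolimits_IM+\ell_j+\sum_{i=2}^j\ell_i .$$

The lengths $\ell_i$ at least double at each step, so the last two terms total at most $c_j$. For $j=1$, (18) follows from $g_1\le M$. ∎

*Proof (Result (ii) of Theorem 1):* Only the upper bound in (6) remains. Consider a batch of level $m$ on an interval $I$. Whichever plan is chosen, (7) and (18) bound its conditional mean weighted payoff by

$$\sum\nolimits_IM+c_m+6N_m=\sum\nolimits_IM+o(b_m).$$

The levels tend to infinity because $\epsilon(t)\to0$. By (13) and the ergodic theorem, $\limsup_Tv\cdot\bar f(T)\le P_v+\delta$ a.s. Let $\delta\to0$ along a sequence. Feasibility and $\lambda^*\ge0$ then give $\limsup_T\bar f_0(T)\le P$ a.s. ∎

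## V. Unreported Payoffs

A cognitive radio may never be told how much interference it causes, so (H2) can fail. In this section the state, action, and feedback alphabets are finite. The payoff is a known function $f(a(t),h(t))\in[-1,1]^{1+d}$. The feedback is drawn from a known kernel $W(\cdot\mid a(t),h(t))$, with fresh independent noise in each slot. The law $\mu$ of $h$ is stationary, ergodic, and unknown.

We count the feedback noise among the coins and take $r=0$. Corollary 1 still applies, since its proof uses only that the payoff and report of a run are functions of the shifted state sequence and fresh randomness.

For an action word $a$ and a feedback word $y$ of length $k$, put

$$\chi_{a,y}(h)=\prod_{t=1}^kW(y_t\mid a_t,h(t)).$$

We call this a *test function of order $k$* and write $\mu\chi$ for its mean. Let $\mathcal K$ be the set of stationary laws $\nu$ with $\nu\chi=\mu\chi$ for all test functions. It is convex and weakly compact. Under any policy, all laws in $\mathcal K$ give the same distribution of actions and feedback.

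Define two regions:

- $\mathcal G$ contains $x$ if a single policy achieves $\liminf_T\bar f(T)\ge x$ a.s. under every ergodic law in $\mathcal K$. The policy may depend on $\mathcal K$.
- $\mathcal G_0$ contains $x$ if, for every $\delta>0$, some finite-horizon policy has expected average payoff at least $x-\delta$ under every law in $\mathcal K$.

Let $P_{\mathcal G}$ and $P_{\mathcal G_0}$ be the corresponding values of (3). As the list of plans, use all those that satisfy (4), have rational reports, and use finitely many equally likely private coin values. This countable list depends only on $W$ and $f$.

**Theorem 4:** Suppose that $\mathcal G_0$ contains a strictly feasible point. Then $P_{\mathcal G}=P_{\mathcal G_0}$, and (S1)–(S3) with vanishing step sizes satisfies

$$\liminf_T\bar s(T)\ge0,\qquad\liminf_T\bar f_0(T)\ge P_{\mathcal G}\qquad\text{a.s.}$$

If every $f_i(a,\cdot)$ lies in the linear span of the functions $W(y\mid a',\cdot)$, then (H3) implies the hypothesis, and $P_{\mathcal G}=P$.

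The span condition holds, for example, when some action reveals the state through an invertible noisy channel. Some condition is needed. With no feedback, a constant binary state, and utility $\mathbb I\{a=h\}$, we have $P=1$ and $P_{\mathcal G}=1/2$.

*Proof:* We show that $\mathcal G\subseteq\mathcal G_0\subseteq\mathcal C$. It suffices to consider $x\in[-1,1]^{1+d}$.

*Step 1: Ergodic components.* Let $\nu\in\mathcal K$, and let $\chi$ have order $k$. For $t\ge k$, the product $\chi\cdot(\chi\circ\theta^t)$ is a sum of test functions, so it has the same mean under $\nu$ and $\mu$. The variance of the time average of $\chi$ tends to zero under $\mu$, and therefore also under $\nu$. There are countably many test functions, so almost every ergodic component of $\nu$ lies in $\mathcal K$.

*Step 2: $\mathcal G\subseteq\mathcal G_0$.* Let a policy guarantee $x\in\mathcal G$. By Step 1 and Fatou's lemma, $\liminf_n\mathbb E_\nu\bar f(n)\ge x$ for every $\nu\in\mathcal K$.

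Let $\mathcal S$ be the convex hull of the continuous functions $\psi^\pi(h)=\mathbb E^\pi[\bar f(n)\mid h]$, over all $n$ and all deterministic $n$-slot policies $\pi$. The tuples $(\alpha_0\nu_0,\dots,\alpha_d\nu_d)$, with $\alpha$ a probability vector and $\nu_i\in\mathcal K$, form a compact convex set. For each tuple we have just shown that

$$\sup_{\psi\in\mathcal S}\ \sum_i\alpha_i(\nu_i\psi_i-x_i)\ge0 .$$

The expression is continuous and affine in each argument. The minimax theorem [21] therefore gives a $\psi\in\mathcal S$ with $\nu\psi\ge x-\delta/2$ for all $\nu\in\mathcal K$.

Concatenate its constituent policies in approximately the required time proportions. By stationarity, this gives a deterministic finite policy $\pi$ with

$$\nu\psi^\pi\ge x-\delta\quad\text{for all }\nu\in\mathcal K. \tag{20}$$

The same concatenation yields (20) for every $x\in\mathcal G_0$.

*Step 3: $\mathcal G_0\subseteq\mathcal C$.* Fix $\delta\le1/4$ and an $n$-slot policy $\pi$ satisfying (20). There are $k$ and $\eta>0$ such that every stationary $\nu$ satisfies

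$$\max_{\chi\text{ of order }k}|\nu\chi-\mu\chi|\le3\eta\quad\Longrightarrow\quad\nu\psi^\pi\ge x-2\delta. \tag{21}$$

Otherwise, take counterexamples with $\eta=1/(k|\mathcal Y|^k)$ and let $k\to\infty$. A test function of lower order is a sum of at most $|\mathcal Y|^k$ test functions of order $k$. A weak limit point would thus belong to $\mathcal K$ and violate (20).

We construct a plan of large length $N$. For each action word $a$ of length $k$, draw $J$ independent uniform starting positions in $\{1,\dots,N\}$. If two of the resulting windows overlap, or one extends beyond $N$, declare failure and omit the tests. Play a batch of $\pi$, except that in each test window the corresponding word $a$ is played. Runs of $\pi$ that meet a window are abandoned.

Let $\hat\chi_{a,y}$ be the fraction of the tests of $a$ that return $y$. The plan *passes* if there is no failure and $|\hat\chi-\mu\chi|\le2\eta$ for every $\chi$ of order $k$. Fix a rational $x'$ with $x-4\delta\le x'\le x-3\delta$. The report is $Nx'$ after a pass and $-2N$ otherwise.

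Fix any $h$, and let $\hat\nu$ be the stationary law obtained by repeating $h(1{:}N)$ periodically with a uniform phase. By (7), and because each test spoils at most $k+2n$ slots,

$$\mathbb E[F\mid h]\ge N(\hat\nu\psi^\pi-\delta) \tag{22}$$

once $N$ is large in terms of $J,k,n,\delta$ and $|\mathcal A|$.

Outside the failure event, the estimates can be coupled to ideal estimates made on the periodic sequence with independent noise. Each ideal estimate averages $J$ independent indicators with mean $\hat\nu\chi$. Choose $J$ so that, for every $h$, they are all within $\eta$ of their means with probability at least $1-\delta$. Then choose $N$ so large that (22) holds and failure has probability at most $\delta$.

We verify (4) in two cases.

- If $\hat\nu$ satisfies the premise of (21), then $\mathbb E[F\mid h]\ge N(x-3\delta)\ge C$.
- Otherwise the plan passes with probability at most $\delta$. Then $\mathbb E[C\mid h]\le N(3\delta-2)\le-N\le\mathbb E[F\mid h]$.

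The report is a finite table with rational entries. The plan therefore belongs to the list, although we used $\mu$ to identify it.

For large $N$, ergodicity gives $\max_\chi|\hat\nu\chi-\mu\chi|\le\eta$ with $\mu$-probability at least $1-\delta$. The plan then passes with overall probability at least $1-3\delta$, so $\mathbb E_\mu C/N\ge x-13\delta$. Letting $\delta\to0$ gives $x\in\mathcal C$.

*Step 4: Conclusion.* The inclusions give $P_{\mathcal G}\le P_{\mathcal G_0}\le P_{\mathcal C}$. The distribution of a report depends only on the law of the feedback, so $\mathcal C$ is the same for all ergodic laws in $\mathcal K$. By Corollary 1, the algorithm guarantees $(P_{\mathcal C},0,\dots,0)$ under each of them. Hence $P_{\mathcal C}\le P_{\mathcal G}$, and the three values coincide.

Under the span condition, the expected payoff of a finite policy is a linear combination of means of test functions. It is therefore constant on $\mathcal K$, and $\mathcal R\subseteq\mathcal G_0$. Fatou's lemma gives $\mathcal G\subseteq\mathcal R$. Together these prove the last assertion. ∎

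## VI. Conclusion

For resettable, strictly feasible systems with countably many actions and bounded, reported payoffs, knowing the law of a stationary ergodic channel does not improve long-run performance. This holds even when the value of an action lies in what it reveals about later slots. In finite memoryless models with unreported payoffs, the best guarantee is determined by the set of laws that feedback cannot distinguish, and one algorithm attains it.

The algorithm searches an unrestricted list of policies, and we give no convergence rate. For a constant step size, the optimality gap depends on the law. Corollary 1 applies to any list of plans, so a natural next problem is to find short lists for structured fading models.

## Appendix: Two Counterexamples

### A. Stationary Policies Can Overstate the Optimum

**Proposition 2:** There is a two-action system with $r=D=0$, driven by a stationary function of an i.i.d. sequence, in which $P=2/3$ but a causal feedback rule has a stationary trajectory with utility $1$ in every slot.

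*Proof:* Take independent fair bits $u(t)$ and $\kappa(t,j)$, for $t\in\mathbb Z$ and $j\ge1$. Independently, take i.i.d. positive integers $n(t)$ with $\Pr[n(t)\ge j]=4/(j+3)$. The good action in slot $t$ is

$$g(t)=u(t)\oplus\bigoplus_{j=1}^{n(t)}\kappa(t-j,j).$$

The utility is $\mathbb I\{a(t)=g(t)\}$, and the only slack is identically $1$. The feedback in slot $t$ contains the payoff, $u(t+1)$, and $n(t+1)$. After a hit it also contains $\kappa(t,\cdot)$.

Consider the rule that computes $g(t)$ when the required bits are available and guesses otherwise. The trajectory $a(t)=g(t)$, $t\in\mathbb Z$, is stationary and consistent with this rule.

Now start any policy in slot $1$, counting slot $0$ as a miss. Suppose that the most recent miss was in slot $t-j$. If $n(t)\ge j$, flipping $\kappa(t-j,j)$ flips $g(t)$ and changes nothing observed before slot $t$. Also, $n(t)$ is independent of the earlier hits and misses. Given those hits and misses, a miss in slot $t$ therefore has probability at least $2/(j+3)$. The rule above attains equality.

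The gaps between misses are consequently dominated by i.i.d. variables $\tau$ with

$$\Pr[\tau>j]=\prod_{i=1}^j\frac{i+1}{i+3}=\frac6{(j+2)(j+3)},\qquad\mathbb E\tau=3 .$$

The elementary renewal theorem gives $P=2/3$. ∎

### B. Strict Feasibility Cannot Be Dropped

Let $h(t),a(t)\in\{0,1\}$, with $f_0(t)=a(t)$ and $s(t)=-a(t)h(t)$. The state is revealed after each slot. This models a secondary user that must have zero collision rate.

**Proposition 3:** Suppose that an algorithm is a.s. feasible in this system for every stationary ergodic law. Then there is such a law under which it has $\liminf_T\bar f_0(T)=0$ a.s., while an informed policy is a.s. feasible with limiting utility at least $1/2$.

*Proof:* We construct periodic processes $h^k$ with uniform phase and periods $n_1\mid n_2\mid\cdots$. Start with $h^0=0$ and $n_0=T_0=1$.

At stage $k$, put $\delta_k=12^{-k}/T_{k-1}$, and let $\zeta$ be an independent i.i.d. Bernoulli$(\delta_k)$ sequence. The process $\max\{h^{k-1},\zeta\}$ is ergodic. Under it, each transmission collides with conditional probability at least $\delta_k$. Feasibility and the martingale strong law force $\bar f_0(T)\to0$ a.s. Choose $T_k>T_{k-1}$ with $\mathbb E\bar f_0(T_k)\le\delta_k$.

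Take a multiple $n_k\ge T_k$ of $n_{k-1}$, and a word $b_k$ of $n_k$ independent Bernoulli$(\delta_k)$ bits. Put

$$h^k(t)=\max\{h^{k-1}(t),\ b_k(t+U_k\bmod n_k)\},$$

where $U_k$ is uniform modulo $n_k$ and agrees with the preceding phase modulo $n_{k-1}$. Averaged over $b_k$, the first $T_k$ states have the same law as the noisy process above. By Markov's inequality, we can fix $b_k$ so that its density of ones and $\mathbb E\bar f_0(T_k)$ are both at most $3\delta_k$.

Let $h=\sup_kh^k$. This is a factor of the odometer formed by the phases, so it is ergodic and has zero entropy. It differs from $h^k$ in the first $T_k$ slots with probability at most $3T_k\sum_{j>k}\delta_j$, which tends to zero. Thus $\mathbb E\bar f_0(T_k)\to0$ under $h$, and Fatou's lemma proves the first claim.

Zero entropy implies that $h(t)$ is a function of its infinite past. By martingale convergence, the error indicator of the most likely prediction from the last $n$ states tends to zero a.s. as $n\to\infty$. Applying the ergodic theorem to the supremum of these indicators over $n\ge n'$, and letting $n'\to\infty$, shows that prediction from $h(1{:}t-1)$ has error frequency zero.

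The informed policy transmits exactly when it predicts $0$. It is a.s. feasible, and its utility converges to $\Pr[h(0)=0]\ge1-3\sum_k\delta_k>1/2$. ∎
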